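\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{\LARGE \bf Output-Feedback Control with Contraction Metrics\\
Can Require Controllers of Exponential Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stabilizable and detectable linear system with $n$ states is stabilized by a controller with $n$ states. Control and observer contraction metrics extend this design to nonlinear tracking, under an additional assumption of geodesic convexity. We determine how the worst-case order grows with $n$ when that assumption is replaced by exponential detectability, for plants with bounded Jacobian. For every $b>1$ and $n\ge9$ we construct a smooth time-invariant plant with $n$ states that has a constant control contraction metric, has an observer contraction metric, and is exponentially detectable, with all constants independent of $n$. Every continuous output-feedback controller that receives the target in real time and tracks all targets uniformly needs more than $b^n$ states. So does every continuous observer that converges uniformly over all inputs. Conversely, given exponential detectability and a locally Lipschitz state feedback that tracks exponentially, an observer-based controller with periodic resets and exponentially many states always suffices. If the target is known in advance, the order can be linear in the numbers of states and outputs.
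\end{abstract}

\section{Introduction}

The separation principle of linear control makes two promises: a stabilizable and detectable plant can be stabilized by output feedback, and the controller need be no larger than the plant. The first has been studied at length for nonlinear systems \cite{teel}, \cite{mazenc}. This paper concerns the second, for the problem of tracking every feasible trajectory of a plant with a single controller.

Control contraction metrics (CCMs) \cite{ccm}, which build on contraction analysis \cite{lohmiller}, reduce the state-feedback version of this problem to a pointwise linear matrix inequality. Manchester and Slotine \cite{source} paired it with a dual inequality for an observer contraction metric (OCM), and proposed that universal stabilizability and detectability restore the separation principle. Their controller has $n$ states. Its observer needs one hypothesis beyond the two inequalities: the level sets of the output must be geodesically convex. This is automatic for constant metrics. Later contraction-based observers and separation theorems also use at most $n$ observer states \cite{yi}, \cite{gokhale}, \cite{zakwan}.

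Sanfelice and Praly studied the convexity hypothesis for observers that evolve in a copy of the state space. It is necessary for an infinite gain margin \cite{sp1}. The matrix inequality alone gives local convergence \cite{sp2}, while their nonlocal designs need totally geodesic level sets \cite{sp3}. One could hope to avoid the hypothesis by adding a moderate number of states, as the extended Kalman filter does, or as Kazantzis--Kravaris/Luenberger observers do for systems without inputs \cite{andrieu}.

At the other extreme are estimators that keep a record of past signals. Incremental input/output-to-state stability is necessary for robust estimation \cite{sontag}, \cite{schiller1}, and it underlies the convergence of moving horizon estimators \cite{schiller2}. In continuous time, their record is infinite-dimensional.

In this paper, we show that no moderate number of states is enough. We construct plants that satisfy both matrix inequalities and are exponentially detectable, with constants independent of $n$, but need more than $b^n$ controller or observer states (Theorem~\ref{thm:main}). The base $b$ is arbitrary, and the constants depend only on $b$. The bound applies to every continuous controller, observer-based or not, that learns the target in real time and converges uniformly over targets. We then show that exponential order is sufficient for exponentially stabilizable and detectable plants with bounded Jacobian, in the sense of Definition~\ref{def:class} (Theorem~\ref{thm:upper}). For the same plants, linear order suffices if the target is known in advance (Theorem~\ref{thm:known}).

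We are not aware of an earlier lower bound of this kind. The minimal orders known in output regulation are tied to the dimension of an exosystem \cite{natarajan}, and non-existence theorems for finite-dimensional filters concern exact computation of conditional statistics \cite{chaleyat}. Our proof borrows two ideas. Counting the real numbers in a continuous encoding is familiar from approximation theory and distributed computation \cite{devore}, \cite{abelson}. Using an unstable mode to restore uncertainty after each measurement is familiar from data-rate theorems \cite{nair}. The upper bound adapts the shrinking grids of \cite{liberzon} and the observer banks of \cite{chong}.

\section{Preliminaries}

We consider time-invariant plants
\begin{equation}\label{eq:sys}
\dot x=f(x)+Bu,\qquad y=Cx,
\end{equation}
with $x\in\RR^n$, $y\in\RR^{n_y}$, smooth $f$, and piecewise continuous inputs. We write $A=\partial f/\partial x$. Norms are Euclidean and a prime denotes transposition. A \emph{target} is a solution $(x^\star,u^\star)$ of \eqref{eq:sys} on $[0,\infty)$ with $u^\star$ continuous.

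The CCM and OCM conditions of \cite{source}, with a constant multiplier $\rho$ and rate $\lambda>0$, are
\begin{align}
-\dot W_c+W_cA'+AW_c-\rho BB'&\le-2\lambda W_c,\label{eq:ccm}\\
\dot W_o+A'W_o+W_oA-\rho C'C&\le-2\lambda W_o,\label{eq:ocm}
\end{align}
for all $x,u$. The dots are derivatives along \eqref{eq:sys}, and both matrix functions lie between $\alpha_1I$ and $\alpha_2I$, with $\alpha_1>0$.

\begin{defin}\label{def:class}
The plant belongs to the class $\mathcal S(L,T,\gamma)$ if $\|A(x)\|\le L$ for all $x$, $\|C\|\le L$, and the following hold on every interval $[t,t+T]$.

(S) \emph{Stabilizability.} A fixed continuous feedback $u=\kappa(x,x^\star,u^\star)$, locally Lipschitz in $x$, gives for every target and every $x(t)$ a solution with $|x-x^\star|\le\gamma|x(t)-x^\star(t)|$ on the interval and
\[
|x(t+T)-x^\star(t+T)|\le\tfrac18|x(t)-x^\star(t)|.
\]

(D) \emph{Detectability.} The difference $\Delta x$ of any two solutions with the same input satisfies
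\[
|\Delta x(t+T)|\le\tfrac18|\Delta x(t)|+\gamma\|C\Delta x\|_{L^2[t,t+T]}.
\]
\end{defin}

By (D), solutions with equal inputs and outputs converge to each other exponentially. In particular, the plant is universally detectable in the sense of \cite{source}.

\begin{defin}\label{def:controller}
A \emph{controller of order $N$} is a system
\[
\dot\xi=F(\xi,y,x^\star,u^\star,t),\qquad u=G(\xi,y,x^\star,u^\star,t),\qquad \xi(0)=H_0(y(0),x^\star(0)),
\]
with $\xi\in\RR^N$. It may also have resets $\xi(t_j)=H_j(\xi(t_j^-),y(t_j),x^\star(t_j))$ at prescribed times with no finite accumulation point. All these maps are continuous, and $F,G$ are locally Lipschitz in $(\xi,y)$. The controller is \emph{universal} if there is a function $\Gamma$ of class $\mathcal{KL}$ such that, for every target and every $x(0)$, the closed-loop solution exists for all $t\ge0$ and
\[
|x(t)-x^\star(t)|\le\Gamma(|x(0)-x^\star(0)|,t).
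\]
A \emph{universal observer of order $N$} is defined in the same way. It is driven by $(y,u,t)$, is initialized from $y(0)$ and a guess $\bar x$, and has an output $\hat x$ with $|\hat x(t)-x(t)|\le\Gamma(|\bar x-x(0)|,t)$ for every input, guess and initial state.
\end{defin}

Like the CCM designs of \cite{source}, \cite{ccm}, such a controller uses the current value of the target and has a bound that does not depend on the target. We do not limit its overshoot, rate or gains, and we require no robustness to noise.

\section{A Plant with a Constant Control Contraction Metric}\label{sec:plant}

The plant repeats a cycle. It first samples an unstable mode $w\in\RR^d$. The sample selects one of many cells in $\RR^d$. The input then presents a table with one entry for each cell, and the plant stores the entry of the selected cell. Finally the output reveals the sum of the sample and that entry. Given the table, this sum determines the sample. However, the table is gone by the time the output shows which entry matters.

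Fix $b>1$ and $d\ge1$, and set
\[
\varrho=100b^{14}+21,\qquad a=\tfrac14\log(2\varrho).
\]
In this section and the next, all constants, including those implied by $O(\cdot)$, depend on $b$ but not on $d$. The closed unit ball of $\RR^d$ is $\BB$.

Fix a smooth $\beta\ge0$ with compact support in $(0,1)$ and integral one. For $j=0,1,2,3$ put $\beta_j(\tau)=\beta(\tau-j)$ and $I_j(\tau)=\int_{-\infty}^\tau\beta_j$.

\subsection{Cells and Tables}

Take a maximal subset of $\RR^d$ that contains $0$ and has mutual distances at least $20$. Its nonzero points are the \emph{centres}, denoted $\zeta$. A \emph{table} assigns an entry in $\BB$ to each centre.

List the finitely supported tables with rational entries in a sequence in which each occurs infinitely often. Place consecutive intervals of lengths $1,2,3,\dots$ on the real line, with gaps of length one. Let $\Theta(v)$ be the $i$th table when $v$ is in the $i$th interval. Interpolate convexly across the gaps using $I_0$, and extend $\Theta$ as a constant to the left. Each entry $\Theta_\zeta(v)\in\BB$ is smooth, with derivative bounded by $2\max\beta$.

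Fix smooth $\phi_0,\phi_1$ with values in $[0,1]$. The first equals one on $[0,1]$, vanishes on $[6,\infty)$, and is $\frac14$-Lipschitz. The second equals one on $[0,6]$, vanishes on $[8,\infty)$, and is $1$-Lipschitz. Let $\sigma(S)=\sigma_0(|S|)S/|S|$, where $\sigma_0$ is smooth, nondecreasing, $1$-Lipschitz, the identity on $[0,1]$, and constant on $[2,\infty)$. Then $\sigma$ is $1$-Lipschitz, $|\sigma|\le2$, and $\sigma$ is the identity on $\BB$. For $Z,S\in\RR^d$ define
\[
\phi(Z)=\sum_\zeta\phi_0(|Z-\zeta|),\qquad
P(Z,v)=\sum_\zeta\phi_1(|Z-\zeta|)\Theta_\zeta(v),\qquad
h(Z,S)=Z+\phi(Z)\sigma(S).
\]
The summands have disjoint supports, so $\phi$ is $\frac14$-Lipschitz and $P$ is $1$-Lipschitz in $Z$. Also $P(0,v)=0$.

\subsection{Dynamics}

The state is $x=(c,v,w,z,s,p,q)$, with $c\in\mathbb C\cong\RR^2$, $v\in\RR$, $w,z,s,p\in\RR^d$ and $q\in\RR^{2d}$. Its dimension is $6d+3$. The component $c$ is a damped oscillator, whose phase $\tau=\frac2\pi\arg c\in[0,4)$ serves as a clock. We abbreviate
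\[
\eta=(w,z),\qquad \nu=\frac{\sqrt{1+|\eta|^2}}{|c|},\qquad W=e^{-a\tau}w,\qquad Z=e^{k\tau}z,\qquad S=e^{k\tau}s,
\]
where $k$ is chosen below and $\nu=\infty$ if $c=0$. Let $\chi=\chi_0(\nu)$ and $\psi=\psi_0(\nu)$, with $\chi_0,\psi_0$ smooth and monotone. We require $\chi=1$ for $\nu\le\frac12$ and $\chi=0$ for $\nu\ge1$, while $\psi=0$ for $\nu\le\frac18$ and $\psi=1$ for $\nu\ge\frac14$. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot c&=(-1+\mathrm i\pi/2)c, &\qquad \dot s&=-ks+\chi\beta_2(\tau)e^{-k\tau}P(Z,v),\\
\dot v&=u_1, & \dot p&=-p+\chi\beta_3(\tau)e^{-a\tau}h(Z,S),\\
\dot w&=aw+u_2, & \dot q&=-q+\psi\eta,\\
\dot z&=-kz+\chi\beta_0(\tau)e^{-k\tau}W, & y&=(c,v,p,q).
\end{aligned}
\end{equation}
It has the form \eqref{eq:sys}. It is smooth because the $\beta_j$ vanish near $\tau=0$ and $\tau=4$, and because $\chi=0$, $\psi=1$ for $|c|\le1$. When $\chi=1$, within one period of the clock,
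\begin{equation}\label{eq:cycle}
\dot\tau=1,\qquad \dot W=e^{-a\tau}u_2,\qquad \dot Z=\beta_0W,\qquad \dot S=\beta_2P(Z,v).
\end{equation}
This is the cycle described above. The cutoff $\chi$ keeps the Jacobian bounded, and the output $q$ reveals $\eta$ wherever the cutoff acts.

Put $\bar a=8a+5$, $K_0=16\bar a e^{5+\bar a}$ and $\bar k=8k-5$. We choose $k$ so large that
\begin{equation}\label{eq:k}
k\ge1+\mathrm{Lip}(\chi_0)\max\beta,\qquad e^{-2}(e^{\bar k}-1)\ge4K_0.
\end{equation}

\begin{theorem}\label{thm:ccm}
The plant \eqref{eq:plant} has bounded Jacobian, satisfies \eqref{eq:ccm} with a constant $W_c$, and satisfies (S) with a linear feedback for all large $T,\gamma$. The constants do not depend on $d$.
\end{theorem}

\begin{proof}
On $\{\nu\le1\}$ we have $1+|\eta|\le2|c|$, and the gradients of $\tau$ and $\nu$ are $O(1/|c|)$. The factors multiplying $\chi$ and $\psi$ in \eqref{eq:plant}, and their partial derivatives in $\tau$, are $O(1+|\eta|)$. Here we use that the derivative of $\sigma$ at $S$, applied to $S$, is bounded. Their partial derivatives in $(v,w,z,s)$ are $O(1)$. So $A=O(1)$ on this set. Outside it the plant is linear.

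Apply $u_1=u_1^\star-(v-v^\star)$ and $u_2=u_2^\star-(a+1)(w-w^\star)$, and call this gain $K_c$. The matrix $A+BK_c$ is block lower triangular in the order $c,v,w,z,s,p,q$. Each diagonal block has symmetric part at most $-I$. For the $z$ block this follows from \eqref{eq:k}, since $|w|\,|\partial\chi/\partial z|\le\mathrm{Lip}(\chi_0)$.

Let $M_c=\mathrm{diag}(I,\varepsilon I,\dots,\varepsilon^6I)$. Conjugation by $M_c^{1/2}$ makes the off-diagonal blocks $O(\sqrt\varepsilon)$. Hence, for a small constant $\varepsilon$,
\[
(A+BK_c)'M_c+M_c(A+BK_c)\le-M_c.
\]
Integrating along the segment from $x^\star$ to $x$ gives (S). With $W_c=M_c^{-1}$, the matrix $BK_cW_c$ is diagonal and supported on the actuated coordinates. So $-2BK_cW_c\le\rho BB'$ for a constant $\rho$, and \eqref{eq:ccm} follows.
\end{proof}

\section{Observer Contraction Metric and Detectability}

We obtain both properties from one Lyapunov function on pairs of states. It uses the following measure of whether two samples lie in the same cell:
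\[
\omega=\sum_\zeta\phi_0(|Z_1-\zeta|)\,\phi_0(|Z_2-\zeta|)\in[0,1].
\]
The symbol $\Delta$ denotes the difference between the values of a quantity at the two states.

\begin{lemma}\label{lem:cell}
For any $(Z_1,S_1)$, $(Z_2,S_2)$ and a common $v$,
\[
\omega\,\Delta P=0,\qquad |\Delta h-\Delta Z|\le\tfrac12|\Delta Z|+\sqrt\omega\,|\Delta S|.
\]
\end{lemma}

\begin{proof}
If $\omega>0$, both points are within distance $6$ of one centre, so $\Delta P=0$. We may assume $\phi(Z_1)\le\phi(Z_2)$, and then $\phi(Z_1)\le\sqrt\omega$. The bound follows from $\Delta(\phi\sigma)=\phi(Z_1)\Delta\sigma+\sigma(S_2)\Delta\phi$.

If $\omega=0$, then $\phi$ vanishes somewhere on the segment from $Z_1$ to $Z_2$. Hence $\phi(Z_1)+\phi(Z_2)\le\frac14|\Delta Z|$, and $|\sigma|\le2$ gives the bound.
\end{proof}

\begin{theorem}\label{thm:ocm}
The plant \eqref{eq:plant} satisfies \eqref{eq:ocm} with a smooth, uniformly bounded $W_o$ that depends only on the unactuated states $c,z$. For every large $T$ it satisfies (D) with some $\gamma$. The constants do not depend on $d$.
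\end{theorem}

\begin{proof}
Until the last step, consider two solutions with the same $u$, $c$ and $v$. Write $x_h=(w,z,s)$ for the unmeasured states, so that $|\Delta x|^2=|\Delta x_h|^2+|\Delta y|^2$. By \eqref{eq:plant} and the bound on the Jacobian,
\begin{equation}\label{eq:crude}
\Delta\dot\eta=O(|\Delta\eta|),\qquad \Delta\dot s=-k\Delta s+O(|\Delta\eta|),\qquad \Delta\dot y=O(|\Delta x|).
\end{equation}

\emph{Step 1: periodic weights.} For $\tau\in[0,4]$ define
\begin{align*}
m_1&=8\exp(5-\tau-I_2+\bar aI_3), & m_2&=\exp(\bar k(1-I_1)-\tau-I_2),\\
m_3&=\int_0^\tau\bar k\beta_1m_2-DI_3, & D&=\int_0^4\bar k\beta_1m_2.
\end{align*}
The functions $m_1e^{-2a\tau}$ and $m_2e^{2k\tau}$ extend smoothly with period $4$, since their logarithmic derivatives do and have mean zero. The function $m_3$ is nonnegative, with compact support in $(1,4)$. Moreover
\begin{equation}\label{eq:weights}
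m_1\ge8,\qquad \bar am_1\le K_0/2,\qquad m_2\le1\ \text{on }[2,4],\qquad D\ge e^{-2}(e^{\bar k}-1)\ge4K_0.
\end{equation}
Let $\ell=(1-e^{-4(a+k)})^{-1}\in[1,2]$, and put
\[
r=\Delta z-(\ell-1+I_0(\tau))e^{-(a+k)\tau}\Delta w.
\]
The coefficient of $\Delta w$ is again smooth and periodic. For $\tau\ge1$ we have $\Delta Z=\ell\Delta W+e^{k\tau}r$. For $c\ne0$ define
\[
V_0=m_1|\Delta W|^2+(m_2+m_3\omega)|\Delta S|^2-2K_0\Delta w'\Delta p+K_1|r|^2+K_2|\Delta p|^2.
\]
Whatever the value of $\chi$, both $Z_1$ and $Z_2$ are constant in time while $\tau\in[1,4)$, and hence so is $\omega$. Since $\omega\le1$,
\begin{equation}\label{eq:mdot}
\frac{d}{dt}(m_2+m_3\omega)\le-(1+\beta_2)m_2-D\beta_3\omega.
\end{equation}

\emph{Step 2: both states have $\nu<\frac12$.} Now \eqref{eq:cycle} applies, $\Delta W$ is constant, and $\dot r=-kr$. Also $\dot m_1=(-1-\beta_2+\bar a\beta_3)m_1$. On the support of $\beta_2$, Lemma~\ref{lem:cell} and \eqref{eq:weights} give
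\[
2(m_2+m_3\omega)\Delta S'\Delta P-m_2|\Delta S|^2\le|\Delta Z|^2\le m_1|\Delta W|^2+O(|r|^2).
\]
The derivative of $-2K_0\Delta w'\Delta p$ is $-2K_0\beta_3\Delta W'\Delta h+O(|\Delta y||\Delta x|)$. On the support of $\beta_3$, Lemma~\ref{lem:cell} gives
\begin{align*}
\Delta W'\Delta h&\ge\tfrac12|\Delta W|^2-\sqrt\omega\,|\Delta W||\Delta S|-O(|\Delta W||r|)\\
&\ge\tfrac14|\Delta W|^2-2\omega|\Delta S|^2-O(|r|^2).
\end{align*}
By \eqref{eq:weights} and \eqref{eq:mdot}, the terms containing $\beta_2$ and $\beta_3$ therefore sum to at most $O(|r|^2)$. Thus the first three terms of $V_0$ have total derivative at most
\[
-m_1|\Delta W|^2-m_2|\Delta S|^2+O(|r|^2)+O(|\Delta y||\Delta x|).
\]
Choose $K_1$ so that $-2kK_1|r|^2$ strictly dominates the $O(|r|^2)$ term. Then choose $K_2$ so that $V_0\ge V_1:=\varepsilon_0|\Delta x_h|^2$ for a constant $\varepsilon_0>0$. For a constant $\varepsilon_1>0$ we obtain
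\begin{equation}\label{eq:inner}
\dot V_0\le-\varepsilon_1|\Delta x_h|^2+O(|\Delta y||\Delta x|).
\end{equation}

\emph{Step 3: at least one state has $\nu\ge\frac12$.} By \eqref{eq:crude} and \eqref{eq:mdot},
\[
\dot V_0\le-m_2|\Delta S|^2+O(|\Delta\eta||\Delta x_h|)+O(|\Delta y||\Delta x|).
\]
After decreasing $\varepsilon_1$, Young's inequality and \eqref{eq:crude} give
\begin{equation}\label{eq:outer}
\dot V_i\le-\varepsilon_1|\Delta x_h|^2+O(|\Delta\eta|^2)+O(|\Delta y||\Delta x|),\qquad i=0,1.
\end{equation}
For $i=1$ this holds at $c=0$ as well.

The Jacobian of $\eta\mapsto\psi\eta$ is symmetric and at least $\psi I$, so $\Delta\eta'\Delta(\psi\eta)\ge0$ for every pair. In the present case,
\begin{equation}\label{eq:guard}
\Delta\eta'\Delta(\psi\eta)\ge\tfrac13|\Delta\eta|^2.
\end{equation}
Indeed, the set $\{\eta:\nu<\frac14\}$ is empty or is a ball about the origin, and one of $\eta_1,\eta_2$ has norm at least twice its radius. So at least a third of the segment between them lies outside this set, where $\psi=1$.

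\emph{Step 4: the Lyapunov function.} Let $\chi_1=I_1(|c|)$, which is zero for $|c|\le1$ and one for $|c|\ge2$. Put
\[
V=\chi_1V_0+(1-\chi_1)V_1-2K_3\Delta\eta'\Delta q+K_4|\Delta y|^2.
\]
Since $|c|$ is nonincreasing, $\dot\chi_1(V_0-V_1)\le0$. The derivative of the third term is $-2K_3\Delta\eta'\Delta(\psi\eta)+O(K_3|\Delta y||\Delta x|)$. Using \eqref{eq:guard}, choose $K_3$ to cancel the $O(|\Delta\eta|^2)$ term in \eqref{eq:outer}. Then choose $K_4$ so that $V$ lies between two positive constant multiples of $|\Delta x|^2$.

In the case of Step 2 we have $|c|>2$, so $\chi_1=1$ and \eqref{eq:inner} applies. In both cases, then, $\dot V\le-\varepsilon_1|\Delta x_h|^2+O(|\Delta y||\Delta x|)$. Young's inequality gives constants $\lambda,\rho>0$ with
\begin{equation}\label{eq:V}
\dot V\le-2\lambda V+\rho|\Delta y|^2.
\end{equation}

\emph{Step 5: conclusions.} The function $V$ is a quadratic form in $\Delta(w,z,s,p,q)$, with a smooth matrix $Q(c,z_1,z_2)$. Set $W_o=\mathrm{diag}(I,Q(c,z,z))$, where the identity block acts on $(c,v)$. Apply \eqref{eq:V} to the states $x$ and $x+\varepsilon\delta$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives \eqref{eq:ocm} on all $\delta$ whose $(c,v)$ components vanish. Those components are measured, so for general $\delta$ they add only $O(|C\delta||\delta|)$. This term is absorbed by halving $\lambda$ and increasing $\rho$.

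For (D), let $x_1,x_2$ be any two solutions with the same input. Let $x_3$ be the solution with that input which starts at time $t$ from $x_2(t)$, with $(c,v)$ replaced by their values in $x_1(t)$. Integrating \eqref{eq:V},
\[
|x_1(t+T)-x_3(t+T)|\le O(e^{-\lambda T})|x_1(t)-x_2(t)|+O(\|y_1-y_3\|_{L^2[t,t+T]}).
\]
On $[t,t+T]$, the difference of $(c,v)$ between $x_1$ and $x_2$ keeps at least the fraction $e^{-T}$ of its initial norm. With $L$ a bound on the Jacobian, Gronwall's inequality therefore gives
\[
|x_3-x_2|\le e^{(L+1)T}T^{-1/2}\|y_1-y_2\|_{L^2[t,t+T]}
\]
on that interval. The last two bounds imply (D) for all large $T$.
\end{proof}

\section{Order of Output-Feedback Controllers}

We first need a topological fact. If a table is encoded continuously in fewer real numbers than it has entries, then some value of the code leaves one entry free to range over a whole ball. This is a variant of Lebesgue's covering theorem \cite{hurewicz}, and we include a proof.

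\begin{lemma}\label{lem:top}
Let $M\ge2$. Let $\Phi:\BB^M\to\RR^{M-1}$ and $\Psi_1,\dots,\Psi_M:\BB^M\to\RR^d$ be continuous, with $|\Psi_i(\theta)-\theta_i|\le\frac12$ for all $\theta$ and $i$. Then there are $i$ and $o\in\RR^{M-1}$ such that $\Psi_i(\Phi^{-1}(o))\supseteq\frac12\BB$.
\end{lemma}

\begin{proof}
Suppose not. For each $o$ and $i$, choose $g_i(o)\in\frac12\BB$ outside $\Psi_i(\Phi^{-1}(o))$. The $M$ compact sets $\Phi(\Psi_i^{-1}(g_i(o)))$ miss $o$, so they miss an open neighbourhood $U_o$ of $o$. By compactness, there is $\varepsilon>0$ such that every cube of side at most $\varepsilon$ that meets $\Phi(\BB^M)$ lies in some $U_o$.

For $i=1,\dots,M$, consider the points all of whose coordinates are at distance at least $\varepsilon/(2M)$ from $\varepsilon(\mathbb Z+i/M)$. They form a family $\mathcal Q_i$ of disjoint closed cubes. Each coordinate of a point violates this condition for at most one $i$, and there are only $M-1$ coordinates. So the $M$ families cover $\RR^{M-1}$.

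For each of the finitely many cubes of $\mathcal Q_i$ that meet $\Phi(\BB^M)$, choose a $U_o$ containing it, and let $\tilde g_i=g_i(o)$ on that cube. Extend $\tilde g_i$ to a continuous map $\RR^{M-1}\to\frac12\BB$. The map
\[
\theta\mapsto\big(\theta_i-\Psi_i(\theta)+\tilde g_i(\Phi(\theta))\big)_{i=1}^M
\]
sends $\BB^M$ into itself, so by Brouwer's theorem it has a fixed point $\theta$. Take $i$ such that $\Phi(\theta)$ lies in a cube of $\mathcal Q_i$. For the corresponding $o$, we have $\Psi_i(\theta)=g_i(o)$ and $\Phi(\theta)\in U_o$. This contradicts the choice of $U_o$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $b>1$ there are positive constants $L,T,\gamma,\lambda,\rho,\alpha_1,\alpha_2$ such that, for every $n\ge9$, some plant \eqref{eq:sys} with $n$ states has the following properties.
\begin{enumerate}
\item It belongs to $\mathcal S(L,T,\gamma)$.
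\item It satisfies \eqref{eq:ccm} with a constant $W_c$, and it satisfies \eqref{eq:ocm}.
\item It has no universal controller and no universal observer of order $N\le b^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take \eqref{eq:plant} with $d=\lfloor(n-3)/6\rfloor$. Append at most five decoupled states $\dot x_i=-x_i$ to reach dimension $n$; they will be kept at zero below. Theorems~\ref{thm:ccm} and~\ref{thm:ocm} give the first two properties. Note that $n\le6d+8\le14d$.

Suppose there is a universal controller of order $N\le b^n$. Let $R=\Gamma(\varrho,0)$, and choose an integer $J$ with $\Gamma(\varrho,4J)<\varrho$. Fix a solution $c^\star$ of the clock equation with $c^\star(0)$ real and greater than $8e^{4J}\sqrt{1+R^2}$.

An \emph{experiment} consists of a target
\[
x^\star=(c^\star,v^\star,0,0,0,0,0),\qquad u^\star=(\dot v^\star,0),
\]
and an initial state that differs from $x^\star(0)$ only in its $w$ component, by at most $\varrho$. Here $v^\star$ is any smooth function that vanishes near the multiples of $4$. The target is feasible because $P(0,v)=0$ and $h(0,0)=0$. In every experiment,
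\begin{equation}\label{eq:R}
|v-v^\star|\le R,\qquad |\eta|\le R\qquad\text{on }[0,4J].
\end{equation}
Hence $\nu<\frac18$, $\chi=1$ and $q=0$ on this interval, and \eqref{eq:cycle} holds with $\tau=t\bmod4$.

\emph{Claim.} For each $j=0,\dots,J$ there is a family of experiments, indexed by $e\in\varrho\BB$, that have the same $(\xi,y)$ at time $4j$ and satisfy
\begin{equation}\label{eq:claim}
(w,z,s)(4j)=(\bar w,\bar z,0)+(e,\mu e,-\mu e),\qquad 0\le\mu\le1/(8\varrho),
\end{equation}
with $\bar w,\bar z,\mu$ independent of $e$.

Different members of the family may have different targets. At $j=J$, some member has $|x-x^\star|\ge|w|\ge\varrho$, which contradicts the choice of $J$. So it suffices to prove the claim.

For $j=0$, take $w(0)=e$ and $\mu=0$. Assume the claim for some $j<J$, and write $\tau=t-4j$. By causality, we may replace $v^\star$ after time $4j$. We take it to be zero except for $\tau\in[2,3]$.

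\emph{Step 1: the sample may lie in many cells.} For $\tau\le3$ we have $\beta_3=0$. So $(\xi,y)$ obeys a closed system of equations, driven by the target alone. By uniqueness, for a given continuation of the target, $\xi$, $y$ and $u$ do not depend on $e$ up to $\tau=3$. By \eqref{eq:cycle}, at $\tau=2$,
\[
Z=\bar Z+(1+\mu)e,\qquad S=-\mu e,
\]
where $\bar Z$ depends neither on $e$ nor on the target after $\tau=2$.

By maximality, the balls of radius $20$ about the centres and the origin cover $\RR^d$. Comparing volumes, the number of centres within distance $\varrho-1$ of $\bar Z$ is at least
\[
\Big(\frac{\varrho-21}{20}\Big)^d-1=5^db^{14d}-1\ge b^{14d}+5^d-2\ge N+d+2.
\]
Choose $M=N+d+2$ of them, $\zeta_1,\dots,\zeta_M$. Put $e_i=(\zeta_i-\bar Z)/(1+\mu)$, so that $|e_i|\le\varrho-1$.

\emph{Step 2: the target presents a table.} By a partition of unity, there are rational points $\theta^1,\dots,\theta^m\in\BB^M$ and continuous weights $\pi_l(\theta)\ge0$, with sum one, such that
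\[
\Big|\sum_l\pi_l(\theta)\theta^l_i-\theta_i\Big|\le\tfrac18\qquad\text{for all }\theta\in\BB^M\text{ and all }i.
\]
By the construction of $\Theta$, there are numbers $v_l$ such that $\Theta_{\zeta_i}(v)=\theta_i^l$ for all $i$ whenever $|v-v_l|\le R$. Put $v_0=v_{m+1}=0$, $\varepsilon=1/(8m+8)$, and $r_l=l\varepsilon+\frac78(\pi_1+\dots+\pi_l)$. Define
\[
v^\star_\theta(\tau)=\sum_{l=0}^m(v_{l+1}-v_l)\,I_0\Big(\frac{I_2(\tau)-r_l(\theta)}{\varepsilon}\Big).
\]
This function is smooth and supported in $(2,3)$. It and its derivative are continuous in $(\theta,\tau)$. It equals $v_l$ while $I_2(\tau)\in[r_{l-1}+\varepsilon,r_l]$, a set of times on which $\beta_2$ has integral $\frac78\pi_l(\theta)$.

Continue the experiment $e=0$ with this target, and define
\[
\Phi(\theta)=(\xi,v,w)\big|_{\tau=3}\in\RR^{M-1},\qquad
\Psi_i(\theta)=-\mu e_i+\int_2^3\beta_2(\tau)\,\Theta_{\zeta_i}(v(\tau))\,d\tau.
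\]
Including $v$ and $w$ in $\Phi$ accounts for anything the controller stores in the plant. These maps are continuous, because the solutions exist and are unique, and there are finitely many resets, each continuous. By \eqref{eq:R}, the integral is within $\frac14$ of $\sum_l\pi_l\theta_i^l$. Since $|\mu e_i|\le\frac18$, we have $|\Psi_i(\theta)-\theta_i|\le\frac12$. Let $i$ and $o$ be given by Lemma~\ref{lem:top}.

\emph{Step 3: the output does not separate the experiments.} For each $g\in\frac12\BB$, choose $\theta$ with $\Phi(\theta)=o$ and $\Psi_i(\theta)=-g$. Continue the experiment $e=e_i+g$ with the target $v^\star_\theta$.

At $\tau=3$ all these experiments have the same $(\xi,y)$, and $W-g$ is independent of $g$. Also $Z=\zeta_i+(1+\mu)g$. Since $|(1+\mu)g|\le1$, we have $P(Z,v)=\Theta_{\zeta_i}(v)$ and $\phi(Z)=1$. Therefore
\[
S=\Psi_i(\theta)-\mu g=-(1+\mu)g,\qquad h(Z,S)=Z+S=\zeta_i.
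\]
For $\tau\in[3,4)$, the values of $Z$ and $S$ stay fixed and $v^\star=0$. So $(\xi,y)$ obeys the same equations in all these experiments, and $\xi,y,u$ agree up to time $4(j+1)$. At that time, for some $\bar w^+$ independent of $g$,
\[
w=\bar w^++e^{4a}g,\qquad z=e^{-4k}(\zeta_i+(1+\mu)g),\qquad s=-e^{-4k}(1+\mu)g.
\]
Since $e^{4a}=2\varrho$, the new index $e^{4a}g$ ranges over $\varrho\BB$. This is \eqref{eq:claim} with $\mu^+=(1+\mu)e^{-4k}/(2\varrho)\le1/(8\varrho)$. The claim is proved.

For an observer, use the guess $\bar x=x^\star(0)$ and the open-loop input $u=u^\star$, and choose $J$ as before. Then $v=v^\star$. Since $0\le\chi\le1$, the bound \eqref{eq:R} holds with some $R$ that is independent of $c^\star$ and $v^\star$. Choose $c^\star$ using this $R$. The proof of the claim is unchanged. At time $4J$ all members of the family have the same estimate, while their $w$ components fill a ball of radius $\varrho$. This again contradicts the choice of $J$.
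\end{proof}

For fixed $b$, the theorem rules out every method within Definition~\ref{def:controller} whose order is polynomial in $n$ as a general solution for this class. Examples are the extended Kalman filter, banks of polynomially many observers, and observers built on an immersion of polynomial dimension. For $n=9$ and $b\to\infty$, it shows that no function of the numbers of states, inputs and outputs alone bounds the order.

\section{Separation at Exponential Order}

The plants of Theorem~\ref{thm:main} do have universal controllers, and exponential growth is the worst that can occur.

\begin{theorem}\label{thm:upper}
Let $K=\gamma L\sqrt T\,e^{LT}$. Every plant in $\mathcal S(L,T,\gamma)$ has a universal observer, with periodic resets, of order at most
\[
(n+1)(1+16K)^n+1.
\]
Combined with any feedback satisfying (S), it gives a universal controller of the same order. Both converge exponentially, with overshoot and rate depending only on $L,T,\gamma$.
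\end{theorem}

\begin{proof}
Let $e_0=0,e_1,\dots$ be a maximal subset of the unit ball of $\RR^n$ with mutual distances at least $1/(8K)$. By volume, it has at most $(1+16K)^n$ points. The observer stores a radius $r$, which is constant between resets, and for each $e_i$ it runs
\[
\dot{\hat x}_i=f(\hat x_i)+Bu,\qquad \dot J_i=|y-C\hat x_i|^2.
\]
Its output is $\hat x_0$. Initially $\hat x_i=\bar x$ and $J_i=r=0$.

At the end of the window $[jT,(j+1)T)$, compute
\[
\epsilon_i=\gamma\sqrt{|J_i|},\qquad \epsilon=\min_i\epsilon_i,\qquad \varsigma=\tfrac18e^{-LT}\max_i|\hat x_i-\hat x_0|.
\]
Let $\hat x^+$ be the average of the $\hat x_i$ with weights proportional to $\max\{\epsilon+\varsigma-\epsilon_i,0\}$. If $\varsigma=0$, all copies coincide and we put $\hat x^+=\hat x_0$. This map is continuous, since $|\hat x^+-\hat x_0|\le8e^{LT}\varsigma$. The reset is
\[
r^+=\tfrac58r+\epsilon,\qquad \hat x_i^+=\hat x^++r^+e_i,\qquad J_i^+=0.
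\]

Let $d_i$ and $d_i^-$ be the values of $|\hat x_i-x|$ at the start and end of the window. By (D) and Gronwall's inequality,
\begin{equation}\label{eq:score}
d_i^-\le\tfrac14d_i+\epsilon_i,\qquad \epsilon_i\le Kd_i.
\end{equation}
Put $E=\max\{d_0-r,0\}$. Every copy has $d_i\le2r+E$, and some copy has $d_i\le r/(8K)+E$. Also $\varsigma\le r/8$. Every copy with positive weight, and hence the average, ends within distance
\[
\tfrac14(2r+E)+\epsilon+\tfrac18r=r^++\tfrac14E
\]
of $x$. The same bound holds when $\varsigma=0$. Thus $E^+\le E/4$ and $r^+\le\frac34r+KE$, so
\[
r^++2KE^+\le\tfrac34(r+2KE).
\]
Throughout the $j$th window, for any input, it follows that
\[
|\hat x_0-x|\le e^{LT}(2K+1)(3/4)^j|\bar x-x(0)|.
\]

For control, take $\bar x=x^\star(0)$ and $u=\kappa(\hat x_0,x^\star,u^\star)$. Within each window, $\hat x_0$ is a solution of the state-feedback loop. By (S), its distance from $x^\star$ grows by at most the factor $\gamma$ and ends reduced by at least the factor $8$. The reset moves $\hat x_0$ by at most twice the last displayed bound. Summing the resulting geometric series shows that $|\hat x_0-x^\star|$, and hence $|x-x^\star|$, is at most a constant times $(3/4)^j|x(0)-x^\star(0)|$.
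\end{proof}

\section{Simplification for Constant Metrics or Known Targets}

If \eqref{eq:ccm} and \eqref{eq:ocm} hold with both metrics constant, the design of \cite{source} reduces to
\[
\dot{\hat x}=f(\hat x)+Bu+\tfrac\rho2W_o^{-1}C'(y-C\hat x),\qquad u=u^\star-\tfrac\rho2B'W_c^{-1}(\hat x-x^\star),
\]
with $\hat x(0)=x^\star(0)$. The estimation error decays exponentially and enters the contracting dynamics of $\hat x-x^\star$ linearly. This is therefore a universal controller of order $n$. Theorem~\ref{thm:main} shows what can happen when $W_o$ alone is allowed to depend on the state, even if the plant remains exponentially detectable.

The exponential cost also disappears if the controller may be redesigned for each target.

\begin{theorem}\label{thm:known}
Let the plant belong to $\mathcal S(L,T,\gamma)$, and let $K$ be as in Theorem~\ref{thm:upper}. For each target there is a controller of order $2n+\lceil8KLT\rceil n_y+1$, with reset maps depending on that target, which tracks it exponentially from every initial state. The overshoot and rate depend only on $L,T,\gamma$.
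\end{theorem}

\begin{proof}
Let $m=\lceil8KLT\rceil$. Modify the controller of Theorem~\ref{thm:upper} so that it runs only the copy $\hat x_0$. It also stores $r$, the value of $\hat x_0$ at the start of the window, and the samples $y(t_l)$ at $t_l=jT+lT/m$, for $0\le l<m$.

Since the target is known, the stored value of $\hat x_0$ determines the input on the whole window. The trajectories of all the other copies are then continuous functions of the stored data, and the reset map can use them. Replace the scores by
\[
\epsilon_i=\gamma\sqrt T\max_l|y(t_l)-C\hat x_i(t_l)|.
\]
On the window, $y-C\hat x_i$ has Lipschitz constant at most $L^2e^{LT}d_i$. Hence
\[
\gamma\|y-C\hat x_i\|_{L^2}\le\epsilon_i+\frac{KLT}{m}d_i\le\epsilon_i+\tfrac18d_i.
\]
So both inequalities in \eqref{eq:score} still hold, and the rest of the proof is unchanged.
\end{proof}

\section{Conclusions}

For exponentially stabilizable and detectable plants with bounded Jacobian, in the sense of Definition~\ref{def:class}, the state feedback and the observer can be designed separately. For suitable fixed constants, however, the least order of a universal controller is $2^{\Theta(n)}$ in the worst case. This remains true when both contraction inequalities are feasible and the state feedback is linear. The cost comes from receiving the target in real time, since any one target can be tracked with linear order.

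The lower bound is a worst-case result. It uses a smooth but non-polynomial plant, targets that are very large and fast, a convergence bound that is uniform over targets, and continuity of the controller. The upper bounds use resets and assume exact measurements. We leave open the order needed for polynomial plants of fixed degree, which is the setting of sum-of-squares design, and its precise dependence on a bound for the speed of the target.

\begin{thebibliography}{99}

\bibitem{teel} A. Teel and L. Praly, ``Global stabilizability and observability imply semi-global stabilizability by output feedback,'' \emph{Systems \& Control Letters}, vol. 22, 1994.

\bibitem{mazenc} F. Mazenc, L. Praly, and W. P. Dayawansa, ``Global stabilization by output feedback: examples and counterexamples,'' \emph{Systems \& Control Letters}, vol. 23, 1994.

\bibitem{ccm} I. R. Manchester and J.-J. E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017.

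\bibitem{lohmiller} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.

\bibitem{source} I. R. Manchester and J.-J. E. Slotine, ``Output-feedback control of nonlinear systems using control contraction metrics and convex optimization,'' arXiv:1406.1256, 2014.

\bibitem{yi} B. Yi, R. Wang, and I. R. Manchester, ``Reduced-order nonlinear observers via contraction analysis and convex optimization,'' \emph{IEEE Trans. Automatic Control}, vol. 67, 2022.

\bibitem{gokhale} A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, ``A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning,'' arXiv:2604.15238, 2026.

\bibitem{zakwan} M. Zakwan, V. Gupta, A. Karimi, E. C. Balta, and G. Ferrari-Trecate, ``Controller design for structured state-space models via contraction theory,'' arXiv:2604.07069, 2026.

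\bibitem{sp1} R. G. Sanfelice and L. Praly, ``Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part I),'' arXiv:1412.6730.

\bibitem{sp2} R. G. Sanfelice and L. Praly, ``Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part II),'' arXiv:1606.05834.

\bibitem{sp3} R. G. Sanfelice and L. Praly, ``Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part III),'' arXiv:2102.08340.

\bibitem{andrieu} V. Andrieu and L. Praly, ``On the existence of a Kazantzis--Kravaris/Luenberger observer,'' \emph{SIAM J. Control and Optimization}, vol. 45, 2006.

\bibitem{sontag} E. D. Sontag and Y. Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Systems \& Control Letters}, vol. 29, 1997.

\bibitem{schiller1} J. D. Schiller and M. A. M\"uller, ``On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability,'' arXiv:2305.05442, 2023.

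\bibitem{schiller2} J. D. Schiller and M. A. M\"uller, ``Robust stability of moving horizon estimation for continuous-time systems,'' arXiv:2305.06614, 2023.

\bibitem{natarajan} V. Natarajan and G. Weiss, ``Minimal order controllers for output regulation of nonlinear systems,'' arXiv:1901.01389, 2019.

\bibitem{chaleyat} M. Chaleyat-Maurel and D. Michel, ``Des r\'esultats de non existence de filtre de dimension finie,'' \emph{Stochastics}, vol. 13, 1984.

\bibitem{devore} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Mathematica}, vol. 63, 1989.

\bibitem{abelson} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{Journal of the ACM}, vol. 27, 1980.

\bibitem{nair} G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proceedings of the IEEE}, vol. 95, 2007.

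\bibitem{liberzon} D. Liberzon and S. Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Automatic Control}, vol. 63, 2018.

\bibitem{chong} M. S. Chong, D. Ne\v{s}i\'c, R. Postoyan, and L. Kuhlmann, ``Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework,'' \emph{IEEE Trans. Automatic Control}, vol. 60, 2015.

\bibitem{hurewicz} W. Hurewicz and H. Wallman, \emph{Dimension Theory}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
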